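\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Eb}{\overline{\mathcal{E}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fout}{f^{\mathrm{out}}}
\newcommand{\de}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Short Proof of Global Stability\\
for Monotone Dynamical Transportation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability theorem of Lovisari, Como, Rantzer
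and Savla for monotone dynamical transportation networks: equilibria and
periodic solutions with a rooted dual graph are globally asymptotically
stable, and so is the free-flow equilibrium.

First, we obtain order preservation and $\ell_1$ non-expansion from a single
inequality. Then, we enclose two trajectories between two ordered solutions,
and observe that a lasting gap between the latter would pass along the dual
graph and drain out of the network. No linearization, Perron--Frobenius
theory, or passage from local to global stability is needed, and equilibria
and periodic solutions are handled at once.

Finally, the same argument covers aperiodic inflows, as well as demand
functions whose derivative vanishes or does not exist at the free-flow
equilibrium.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A road network should recover from congestion once its cause has been
removed. In macroscopic models such as the Cell Transmission Model
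\cite{Daganzo94,Daganzo95}, this is a question of global stability: does the
traffic state forget its initial condition?

Lovisari, Como, Rantzer and Savla \cite{LCRS} answered this question for
monotone networks of arbitrary topology. They attach to a state a dual graph,
which records the cells whose flows react to a change of density in another
cell, and call it rooted if it leads from every cell to an off-ramp. Their
main stability result is that an equilibrium with a rooted dual graph attracts
all trajectories, as does a periodic solution whose dual graph is rooted at
one instant \cite[Proposition~2]{LCRS}. In particular, the free-flow
equilibrium is globally asymptotically stable \cite[Theorem~2]{LCRS}. This
paper gives a simpler proof of these results, including the monotonicity and
non-expansion theorem \cite[Theorem~1]{LCRS} on which they rest. The control
synthesis part of \cite{LCRS} is not considered here.

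The argument in \cite{LCRS} combines Kamke's theorem, the $\ell_1$ contraction
principle of \cite{CLS}, and a strict decrease lemma based on path integrals
and on a partition of the dual graph into layers. The shortest later proof that
we know of is the one in \cite[Theorem~6]{Como}, which treats equilibria. It
calls on five results: Kamke's theorem, the $\ell_1$ contraction principle,
Hurwitz stability of outflow-connected compartmental matrices, Lyapunov's
linearization theorem, and the fact that local asymptotic stability is global
for non-expansive systems \cite[Lemma~6]{LCS}. The same route is taken in
\cite{SC}, and its last steps are developed for general norms in
\cite[Theorem~19]{JCB}. For periodic solutions, \cite[Theorem~3]{Coogan}
requires a continuously differentiable vector field whose Jacobian has
negative matrix measure somewhere on the orbit. It does not apply directly
here, since the flows are only Lipschitz and the $\ell_1$ measure of their
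Jacobian is zero as soon as some cell is not an off-ramp.

The devices that we use are classical. The link between order, conservation
of mass and $\ell_1$ non-expansion through the maximum of two states is due to
Crandall and Tartar \cite{CT}. That the maximum of two solutions is a
subsolution is a familiar comparison argument. Reduction to ordered pairs of
solutions is standard for monotone systems \cite{Smith,JDB}. Following paths
to the environment is the idea behind washout results for compartmental
systems \cite{Eisenfeld,JS}, and our last step is the one in the usual proof of
Barbalat's lemma \cite{Khalil}. The possibility of proving convergence from the
unweighted $\ell_1$ distance, through LaSalle's theorem, is pointed out in
\cite[Remark~4]{Como}.

Our contribution is to arrange these devices into two short arguments,
Theorem~\ref{thm:monotone} and Proposition~\ref{prop:core}, that use only
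elementary real analysis and replace all five results above. The main point is
to define the dual graph by finite increments, with the external world as one
more node. The graph is then needed at a single limit point of the reference
trajectory, and it no longer matters whether that trajectory is constant,
periodic, or neither.

Section~\ref{sec:model} recalls the model and isolates the three properties
that drive the proof. Section~\ref{sec:stability} contains the stability
results, and Section~\ref{sec:conclusions} concludes. Two routine facts about
the model are checked in Appendix~\ref{app:technical}.

\subsection{Notation}

Inequalities between vectors are entrywise, and $x\wedge y$ and $x\vee y$ are
the entrywise minimum and maximum. We write $[x,y]=\{u:\,x\le u\le y\}$,
$r^+=\max\{r,0\}$, and $\|x\|=\sum_i|x_i|$. The $i$-th coordinate vector is
$e_i$. Sums with no stated range run over the set of cells $\E$.

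\section{Dynamical transportation networks}
\label{sec:model}

We use the model of \cite{LCRS}. The cells $i\in\E$ are the links of a finite
directed multigraph without self-loops. One node $w$ is the external world and
the others are junctions. The cells leaving $w$ form the set $\R$ of on-ramps,
and those entering $w$ form the set $\R^o$ of off-ramps.

Cell $i$ has a density $\rho_i$, a demand $d_i(\rho_i,t)$ that is continuous
and strictly increasing in $\rho_i$ with $d_i(0,t)=0$, and a supply
$s_i(\rho_i,t)$ that is non-increasing in $\rho_i$ and infinite on on-ramps.
Its jam density $B_i=\sup\{r:\,s_i(r,t)>0\}\in(0,+\infty]$ does not depend on
$t$. The state space is the box
$\X=\{\rho\in\RR^\E:\,0\le\rho_i\le B_i\text{ for all }i\}$.

The turning preferences $R_{ij}(t)\ge0$ vanish unless $j$ leaves the junction
that $i$ enters. The rows of $R(t)$ sum to one, except those of off-ramps,
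which are zero. The flow $f_{ij}(\rho,t)$ from $i$ to $j$ satisfies
$0\le f_{ij}\le R_{ij}d_i$ and $\sum_if_{ij}\le s_j$. Moreover, at every
junction $v$,
\begin{equation}
\label{eq:free}
\sum_iR_{ij}d_i\le s_j\ \text{ for all $j$ leaving $v$}
\quad\Longrightarrow\quad
f_{ij}=R_{ij}d_i\ \text{ for all $i$ entering and $j$ leaving $v$.}
\end{equation}
The inflow vector $\lambda(t)\ge0$ is piecewise continuous and vanishes outside
$\R$. The densities evolve according to
\begin{equation}
\label{eq:system}
\dot\rho_j=\fin_j-\fout_j,\qquad
\fin_j=\lambda_j+\sum_if_{ij},\qquad
\fout_j=\begin{cases}d_j,&j\in\R^o,\\ \sum_kf_{jk},&j\notin\R^o.\end{cases}
\end{equation}
The flows $f_{ij}$ and the off-ramp demands are continuous, and Lipschitz in
$\rho$ uniformly in $t$. Every initial state in $\X$ gives a solution that is
defined, and stays in $\X$, for all $t\ge0$.\footnote{The regularity of the
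demands, the condition $d_i(0,t)=0$, and the zero rows of $R$ are implicit in
\cite{LCRS}, where they are needed for the contraction principle, for the
invariance of $\X$, and to define the free-flow equilibrium.}
The network is \emph{monotone} if, for all $t$ and almost every $\rho$,
\begin{equation}
\label{eq:monotone}
\frac{\partial}{\partial\rho_i}\sum_kf_{kj}\ge0,\qquad
\frac{\partial}{\partial\rho_i}\sum_kf_{jk}\le0,\qquad i\ne j.
\end{equation}
In that case $\fin_j$ is non-decreasing and $\fout_j$ is non-increasing in
each $\rho_i$ with $i\neq j$, everywhere on $\X$
(Appendix~\ref{app:ae}).

It is convenient to treat the external world like a cell. Put
$\Eb=\E\cup\{w\}$, write \eqref{eq:system} as
$\dot\rho_j=\lambda_j(t)+G_j(\rho,t)$, and let
$G_w(\rho,t)=\sum_{i\in\R^o}d_i(\rho_i,t)$ be the rate at which vehicles leave
the network. For a monotone network, the following hold for all $x,y\in\X$,
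$j\in\Eb$ and $t\ge0$, with a constant $L>0$:
\begin{description}
\item[(C)] $\sum_iG_i(x,t)+G_w(x,t)=0$;
\item[(M)] if $x\le y$, and either $j=w$ or $x_j=y_j$, then
$G_j(x,t)\le G_j(y,t)$;
\item[(L)] $|G_j(x,t)-G_j(y,t)|\le L\|x-y\|$.
\end{description}

\section{Stability analysis}
\label{sec:stability}

A solution $\rho^*$ is \emph{globally asymptotically stable} if it is Lyapunov
stable and $\|x(t)-\rho^*(t)\|\to0$ for every solution $x$ with the same
inflow. We begin with \cite[Theorem~1]{LCRS}, whose second part shows that all
solutions are Lyapunov stable.

\begin{theorem}
\label{thm:monotone}
Let $x$ and $y$ be solutions of a monotone network with inflows $\lambda(t)$
and $\mu(t)$, respectively.
\begin{enumerate}
\item[(i)] If $\lambda\le\mu$ and $x(0)\le y(0)$, then $x(t)\le y(t)$ for all
$t\ge0$.
\item[(ii)] If $\lambda=\mu$, then $\|x(t)-y(t)\|$ is non-increasing.
\end{enumerate}
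\end{theorem}

\begin{proof}
Let $\lambda\le\mu$ and $u=x\vee y$. The functions $x$, $y$, $u$ are locally
Lipschitz, so at almost every $t>0$ all three are differentiable and $x$, $y$
satisfy their equations. Fix such a $t$. If $u_j(t)=x_j(t)$, then $u_j-x_j$
has a minimum at $t$, and (M) gives
\[
\dot u_j=\dot x_j=\lambda_j+G_j(x,t)\le\mu_j+G_j(u,t).
\]
Otherwise $u_j(t)=y_j(t)$, and the same bound on $\dot u_j$ follows in the same
way. By (C) and (M),
\[
\frac{\de}{\de t}\sum_j(x_j-y_j)^+=\sum_j(\dot u_j-\dot y_j)
\le G_w(y,t)-G_w(u,t)\le0 .
\]
Thus $\sum_j(x_j-y_j)^+$ is non-increasing, which gives (i). For (ii), exchange
$x$ and $y$ and add.
\end{proof}

We now recall the dual graph of \cite{LCRS}, and introduce its counterpart for
finite increments.

\begin{definition}
\label{def:graphs}
Let $p\in\X$.
\begin{enumerate}
\item[(a)] Suppose that all $\fin_j(\cdot,t)$ and $\fout_j(\cdot,t)$ are
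differentiable at $p$. The \emph{dual graph} $\HH(p,t)$ has node set $\E$, and
has a link $(i,j)$ when $\partial\fin_j/\partial\rho_i>0$ or
$\partial\fout_j/\partial\rho_i<0$ at $(p,t)$. It is \emph{rooted} if every
cell outside $\R^o$ has a directed path to $\R^o$.
\item[(b)] The \emph{increment graph} $\K(p)$ has node set $\Eb$, and has a
link from $i\in\E$ to $j\in\Eb\setminus\{i\}$ when
\[
\inf_{t\ge0}\,|G_j(p+re_i,t)-G_j(p,t)|>0
\]
for every sufficiently small $r\ne0$ with $p+re_i\in\X$. It is \emph{rooted}
if every cell has a directed path to $w$.
\end{enumerate}
\end{definition}

The next result is the core of the paper. By a limit point of $\rho^*$ we mean
the limit of $\rho^*(t_k)$ along some sequence $t_k\to\infty$.

\begin{proposition}
\label{prop:core}
Let $\rho^*$ be a uniformly continuous solution of a monotone network. If
$\K(p)$ is rooted for some limit point $p$ of $\rho^*$, then $\rho^*$ is
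globally asymptotically stable.
\end{proposition}

\begin{proof}
All solutions below have the same inflow as $\rho^*$. Given a solution $x$, let
$a$ and $b$ be the solutions starting from $x(0)\wedge\rho^*(0)$ and
$x(0)\vee\rho^*(0)$. By Theorem~\ref{thm:monotone}, both $x(t)$ and $\rho^*(t)$
lie in $[a(t),b(t)]$, so it suffices to show that $\|b-a\|\to0$. Define the gaps
\[
z_j=b_j-a_j\quad(j\in\E),\qquad z_w=\|b(0)-a(0)\|-\sum_iz_i .
\]
Each gap is nonnegative, and $z_w$ converges, because
$\sum_iz_i=\|b-a\|$ is non-increasing. By \eqref{eq:system} and (C),
\begin{equation}
\label{eq:gap}
\dot z_j=G_j(b,t)-G_j(a,t),\qquad j\in\Eb .
\end{equation}

The differences $a-\rho^*$ and $b-\rho^*$ are bounded, and by (L) so are their
derivatives. Hence $a$ and $b$ are uniformly continuous, and there are times
$t_k\to\infty$ with
\[
a(t_k)\to\alpha,\qquad\rho^*(t_k)\to p,\qquad b(t_k)\to\beta,
\qquad\text{where }\alpha\le p\le\beta .
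\]
Since $\|b-a\|$ is non-increasing, it remains to prove that $\alpha=\beta$.

Suppose not. Starting from a cell where $\alpha$ and $\beta$ differ, follow a
path of $\K(p)$ to $w$. It contains a link $(i,j)$ with $\alpha_i<\beta_i$ and
with either $j=w$ or $\alpha_j=\beta_j$. In both cases $G_j(\cdot,t)$ is
non-decreasing on $[\alpha,\beta]$, by (M). This box contains $p$, and it
contains $p+re_i$ for arbitrarily small $r\neq0$. By the definition of a link,
there are such an $r$ and a constant $c>0$ with
\[
G_j(\beta,t)-G_j(\alpha,t)\ \ge\ |G_j(p+re_i,t)-G_j(p,t)|\ \ge\ 2c,
\qquad t\ge0 .
\]
By uniform continuity, there is $\delta>0$ such that
$\|a(t)-\alpha\|+\|b(t)-\beta\|\le c/L$ on $[t_k-\delta,t_k]$ for all large
$k$. On these intervals \eqref{eq:gap} and (L) give $\dot z_j\ge c$, so that
\[
z_j(t_k)\ \ge\ z_j(t_k-\delta)+c\delta\qquad\text{for all large }k .
\]
If $j=w$, this contradicts the convergence of $z_w$. If $\alpha_j=\beta_j$, it
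contradicts $z_j\ge0$ and $z_j(t_k)\to0$.
\end{proof}

The stability results of \cite{LCRS} now follow by exhibiting links of
$\K(p)$. Parts (i) and (ii) of the next theorem are
\cite[Proposition~2]{LCRS}.

\begin{theorem}
\label{thm:rooted}
Consider a monotone network whose flows $f_{ij}$ do not depend on $t$. Let the
off-ramp demands be time-invariant or, more generally, satisfy
\begin{equation}
\label{eq:exit}
\inf_{t\ge0}\,\bigl(d_i(r',t)-d_i(r,t)\bigr)>0,\qquad
i\in\R^o,\quad 0\le r<r'\le B_i .
\end{equation}
Then a solution $\rho^*$ is globally asymptotically stable in each of the
following cases, where $t_0\ge0$ is any one instant:
\begin{enumerate}
\item[(i)] $\rho^*$ is an equilibrium and $\HH(\rho^*,t_0)$ is rooted;
\item[(ii)] $\rho^*$ is periodic and $\HH(\rho^*(t_0),t_0)$ is rooted;
\item[(iii)] $\rho^*$ is uniformly continuous and $\HH(p,t_0)$ is rooted for
some limit point $p$ of $\rho^*$.
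\end{enumerate}
\end{theorem}

\begin{proof}
A constant or periodic solution is uniformly continuous, and each of its values
is a limit point. So it suffices to treat (iii). Let $(i,j)$ be a link of
$\HH(p,t_0)$ with $i\ne j$. The increment $G_j(p+re_i,t)-G_j(p,t)$ does not
depend on $t$, since the term $d_j(p_j,t)$, if present, cancels. Its derivative
at $r=0$ is the sum of $\partial\fin_j/\partial\rho_i$ and
$-\partial\fout_j/\partial\rho_i$. Both terms are nonnegative and one is
positive, so $(i,j)$ is a link of $\K(p)$. By \eqref{eq:exit}, so is $(i,w)$
for every off-ramp $i$. Hence $\K(p)$ is rooted, and
Proposition~\ref{prop:core} applies.
\end{proof}

\begin{remark}
\label{rem:exit}
Condition \eqref{eq:exit} also holds when the off-ramp demands are periodic in
time. The statement in \cite{LCRS} asks for time-invariance only of the
$f_{ij}$, but some condition on the exit flows has to be understood there as
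well, as Example~\ref{ex:two}(a) below shows.
\end{remark}

We turn to the free-flow equilibrium, the subject of \cite[Theorem~2]{LCRS}.
The rule that allocates the supply in congestion is allowed to depend on time.

\begin{theorem}
\label{thm:free}
Consider a monotone network in which the demands, the supplies, $R$ and
$\lambda$ are time-invariant, and let
$C_i=\sup_{r\ge0}\min\{d_i(r),s_i(r)\}$ be the capacity of cell $i$. If
$f^*=(I-R^T)^{-1}\lambda$ satisfies $f_i^*<C_i$ for all $i\in\E$, then
$\rho_i^*=d_i^{-1}(f_i^*)$ defines a globally asymptotically stable
equilibrium.
\end{theorem}

\begin{proof}
Since $I-R^T$ is invertible, $f^*\ge0$ and every cell is joined to an off-ramp
through positive entries of $R$ (Appendix~\ref{app:R}). Choose $r_j$ with
$\min\{d_j(r_j),s_j(r_j)\}>f_j^*$. Then $\rho_j^*$ is well defined,
$0\le\rho_j^*<r_j\le B_j$, and
$\sum_iR_{ij}d_i(\rho_i^*)=f_j^*-\lambda_j<s_j(r_j)$. For $\rho\in\X$ near
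$\rho^*$ we therefore have
$\sum_iR_{ij}d_i(\rho_i)<s_j(r_j)\le s_j(\rho_j)$ for all $j$, and
\eqref{eq:free} gives
\[
G_j(\rho,t)=\sum_iR_{ij}d_i(\rho_i)-d_j(\rho_j),\qquad j\in\E,\quad t\ge0 .
\]
In particular $\lambda_j+G_j(\rho^*,t)=0$, so $\rho^*$ is an equilibrium. As
the demands are strictly increasing, $\K(\rho^*)$ contains $(i,j)$ whenever
$R_{ij}>0$, and $(i,w)$ whenever $i\in\R^o$. Hence it is rooted, and
Proposition~\ref{prop:core} applies.
\end{proof}

We close with an example that clarifies the hypotheses and the relation to the
earlier proofs.

\begin{example}
\label{ex:two}
Let an on-ramp $1$ feed an off-ramp $2$, with $\lambda=0$, $d_1=\rho_1$,
$s_2=(1-\rho_2)^+$ and $f_{12}=\min\{d_1,s_2\}$. This network is monotone. In
each case below, the origin is an equilibrium whose dual graph contains the
link $(1,2)$ and is thus rooted.
\begin{enumerate}
\item[(a)] If $d_2=e^{-t}\rho_2$, the solution starting at $(0,1/2)$ tends to
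$(0,1/(2e))$. So \eqref{eq:exit} cannot be dropped.
\item[(b)] If $d_2=\rho_2$, the solution starting at $(1/2,0)$ has norm
$(1+t)e^{-t}/2$, whose derivative vanishes at $t=0$. So a rooted dual graph
does not make the derivative of the $\ell_1$ distance negative at every
instant, as is asserted in \cite[Lemma~2]{LCRS}. The proofs above use no
statement of this kind.
\item[(c)] If $d_2=\rho_2^2$, the Jacobian at the origin is singular and
linearization is inconclusive, whereas Theorems~\ref{thm:rooted}
and~\ref{thm:free} both apply.
\end{enumerate}
\end{example}

\section{Conclusions}
\label{sec:conclusions}

Global stability of monotone transportation networks follows from mass balance
for two ordered solutions. A gap that persists in one cell forces a gap at the
next node of the increment graph, and only a finite amount of excess mass can
reach the external world. This yields the results of \cite{LCRS} on equilibria,
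periodic solutions and free flow, and extends them to uniformly continuous
trajectories with one rooted limit point. The argument gives no rate of
convergence, and it relies on monotonicity, so it does not address
first-in-first-out junctions.

\appendix

\section{Technical results}
\label{app:technical}

\subsection{From almost everywhere to everywhere}
\label{app:ae}

Let $h$ be Lipschitz on $\X$, with $\partial h/\partial\rho_i\ge0$ almost
everywhere. By Fubini's theorem and absolute continuity, $h$ is non-decreasing
along almost every line parallel to $e_i$. By continuity, it is non-decreasing
along all of them. By \eqref{eq:monotone}, this applies to $\fin_j(\cdot,t)$
and $-\fout_j(\cdot,t)$ for $i\ne j$. Raising the coordinates one at a time
then gives (M) for $j\in\E$. For $j=w$, (M) holds because the demands are
increasing.

\subsection{The turning preference matrix}
\label{app:R}

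Let $I-R^T$ be invertible. Since $R$ is nonnegative with row sums at most one,
\[
f^*=\lim_{\theta\uparrow1}\,(I-\theta R^T)^{-1}\lambda
=\lim_{\theta\uparrow1}\sum_{n\ge0}(\theta R^T)^n\lambda\ \ge\ 0 .
\]
Let $\A\subseteq\E\setminus\R^o$ be the set of cells from which no off-ramp can
be reached through positive entries of $R$. Then $R_{ij}=0$ for $i\in\A$ and
$j\notin\A$. If $\A$ were nonempty, $I-R$ would be block triangular, and its
diagonal block indexed by $\A$ would have zero row sums. This contradicts
invertibility.

\end{document}
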